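\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Time-Optimal Nearest-Neighbor Control of Multi-Agent Systems: Optimal Action Sets and the Price of Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a static distributed feedback can reach consensus as fast as a centralized time-optimal controller. The agents are single integrators in $\R^m$ with a common frame and a common compact action set, and solutions are understood agent-wise in the sense of Krasovskii. With the least possible number $m+1$ of actions, nearest-neighbor control reaches consensus in exactly the centralized minimum time for these actions, on every strongly connected network, fixed or switching. On any fixed strongly connected graph in which no agent sees all the others, a static distributed law with only time-optimal solutions exists if and only if the convex hull of the actions is affinely a product of simplices. If one optimal solution from each state suffices and the law is continuous at a dense set of points, the hull must be, and can be, any polytope built from points by products and joins. Finally, under a Euclidean speed limit and connected switching, the best worst-case ratio to the minimum time among anonymous static protocols that do not depend on the network size is exactly $\sqrt m$. It is attained with finitely many actions.
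\end{abstract}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{C}{onsensus} in multi-agent systems (MAS) often has to be reached with actuators that offer only a few commands. The usual remedy is to quantize a linear protocol coordinate by coordinate, and the stability of the resulting systems is well understood, see for instance \cite{dePersis2012,Jafarian2015,Wei2019}. Even binary quantization, however, uses $2^m$ actions in $\R^m$.

Nearest-neighbor control \cite{Almuzakki2022} replaces a desired input by the closest available action. It can practically stabilize observable passive systems with the zero action and the $m+1$ vertices of a simplex. Almuzakki and Jayawardhana \cite{Almuzakki2023} applied it to consensus and formation control and studied practical convergence. Their work leaves open what this economy costs. An agent with a handful of actions, no memory and only local measurements could be much slower than a central planner, especially in a large network.

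For scalar agents nothing is lost: Cort\'es \cite{Cortes2006} showed that the signed gradient flow reaches consensus after half the initial range, which is the minimum time. This extends coordinate-wise to boxes. In higher dimensions, Notarstefano and Bullo \cite{Notarstefano2006,Notarstefano2011} studied minimum-time rendezvous with limited-range communication. Their agents exchange and store messages to compute a smallest enclosing ball or box. The method of \cite{Hu2014} also computes the meeting point by communication. The comparison of local strategies with a global optimum, known as the price of locality, has been studied for planar robot gathering in \cite{Degener2015}. Enclosing boxes in a shared frame were used in \cite{Meng2015} to prove exponential agreement. To our knowledge, the action sets that allow exact optimality without communication have not been identified.

In this paper, we identify them for single integrators with a common action set and a common frame. The results, which refer to agent-wise Krasovskii solutions, are as follows.
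\begin{enumerate}
\item If the convex hull of the actions is a simplex or a product of simplices, nearest-neighbor control is exactly time-optimal on every network that is strongly connected at almost all times (Proposition~\ref{prop:optimal}). On fixed undirected graphs, practical consensus is reached by the same deadline in the presence of sampling, measurement errors or a zero action (Proposition~\ref{prop:robust}).
\item No other compact action set admits a time-optimal static distributed law of any form. This holds on each fixed graph in which no agent sees all the others, even for laws designed for that graph (Proposition~\ref{prop:strong}).
\item Suppose that only one optimal solution from each state is required, and that the law is continuous at a dense set of points. On each fixed, strongly connected, non-complete graph, the possible hulls are then exactly the polytopes generated from points by products and joins (Proposition~\ref{prop:weak}). The proof passes through Gurvich's theorem on read-once Boolean functions.
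\item Under a Euclidean speed limit and connected switching, every anonymous static protocol that does not depend on the network size loses a factor $\sqrt m$ in the worst case. A finite action set loses no more (Proposition~\ref{prop:price}).
\end{enumerate}
The proof of the first result extends the extremal-agent argument of \cite{Cortes2006}. Most of the work lies in the converse statements.

Section~\ref{sec:preliminaries} formulates the problem and recalls the tools we need. Section~\ref{sec:main} contains the results and their proofs. Two examples are given in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}.

\section{Preliminaries and Problem Formulation}\label{sec:preliminaries}

{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\B_\epsilon(c)$ for the closed ball of radius $\epsilon$ about $c$, and $\B_\epsilon:=\B_\epsilon(0)$. A set-valued map is \emph{regular} if it is bounded and upper semicontinuous with nonempty compact convex values. Intersecting all values with a closed convex set preserves regularity wherever the intersections are nonempty. For any bounded map $\psi$, the Krasovskii regularization $\Psi(\xi):=\bigcap_{\delta>0}\overline{\conv}\,\psi(\B_\delta(\xi))$ is regular.

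The network $\cG$ has $N\ge2$ agents and weights $a_{ij}\ge0$. The neighbors of $i$ form the set $\cN_i:=\{j\ne i\,|\,a_{ij}>0\}$. Graphs may be directed, and \emph{connected} means strongly connected. We use the following standard facts throughout.

\begin{lem}\label{lem:standard}
\begin{enumerate}
\item[(i)] If $\Psi$ is regular near $x_0$, then $\dot x\in\Psi(x)$ has a local solution from $x_0$. If $\Psi$ is regular everywhere, solutions extend to all $t\ge0$ \cite{Aubin1984}.
\item[(ii)] A regular map on a Euclidean space is continuous in the Hausdorff metric at a dense set of points \cite{Fort1951}.
\item[(iii)] At almost every time, the maximum of finitely many Lipschitz functions has the same derivative as each function that attains it.
\item[(iv)] If $\cG$ is connected and $p_1,\dots,p_N\in\R$ are not all equal, then some $i$ with maximal $p_i$ satisfies $\sum_ja_{ij}(p_j-p_i)<0$.
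\end{enumerate}
\end{lem}

\subsection{Multi-Agent Consensus in Minimum Time}
The agents obey
\begin{equation}\label{eq:agents}
\dot x_i=u_i,\qquad x_i\in\R^m,\quad u_i\in\cU,
\end{equation}
under the following standing assumption.
\begin{enumerate}
\item[(A1)] The set $\cU\subset\R^m$ is compact and $P:=\conv(\cU)$ has nonempty interior.
\end{enumerate}
If $P$ lay in a hyperplane, one component of every $x_i-x_j$ would be constant. Nonempty interior, and hence at least $m+1$ actions, is therefore necessary for consensus from all states.

A trajectory is \emph{admissible} if it is absolutely continuous and $\dot x_i\in P$ almost everywhere (a.e.). The earliest time at which an admissible trajectory from $x$ can be in consensus, that is, have $x_1=\dots=x_N$, is
\begin{equation}\label{eq:Tstar}
T^*(x):=\min\Big\{T\ge0\ \Big|\ \bigcap_{i=1}^N(x_i+TP)\ne\emptyset\Big\}.
\end{equation}
A central planner attains it with piecewise constant inputs in $\cU$.

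A \emph{distributed law} on a fixed graph assigns to each agent an arbitrary map $\psi_i$ from its \emph{local state} $\xi=(x_j)_{j\in\cN_i\cup\{i\}}$ to $\cU$. The maps may differ between agents and may depend on the whole graph. A \emph{solution} is an admissible trajectory along which $\dot x_i\in\Psi_i$ a.e.\ for every $i$, where $\Psi_i$ is the regularization of $\psi_i$. The agents are thus regularized separately, as is appropriate when each has its own sensor errors. Carath\'eodory and Filippov solutions are solutions in this sense. We call the law
\begin{itemize}
\item \emph{time-optimal} if every solution is in consensus at time $T^*(x(0))$;
\item \emph{weakly time-optimal} if at least one solution from each initial state is;
\item \emph{tame} if each $\psi_i$ is continuous at a dense set of points.
\end{itemize}
Our problem is to find the action sets for which such laws exist.

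\subsection{Geometry of the Action Set}
Let $\cR$ be the set of unit vectors that are the only outer unit normal of $P$ at some boundary point. For a polytope, these are the facet normals. For $e\in\cR$, let $s_e$ be the affine function whose linear part $\ell_e$ is a negative multiple of $\ip{e}{\cdot}$ and which satisfies
\[
\min_{P}s_e=0,\qquad \max_{P}s_e=1.
\]
By \cite[Theorem 18.8]{Rockafellar1970}, $P=\{u\,|\,s_e(u)\ge0\ \forall e\in\cR\}$. Since $P$ is bounded, every linear functional is a nonnegative combination of the $\ell_e$.

A set $C\subset\cR$ is a \emph{cut} if the functions $s_e$, $e\in C$, have no common zero in $P$. By compactness, every cut contains a finite cut and hence a minimal one. If $\sum_{e\in C}\lambda_e\ell_e=0$ for a finite nonempty $C$ with all $\lambda_e>0$, then $C$ is a cut, because $\sum_e\lambda_es_e$ is constant and is positive in the interior of $P$.

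A \emph{read-once formula} is a rooted binary tree whose internal nodes are AND or OR gates and whose leaves are distinct variables. The \emph{minterms} of a monotone Boolean function are the minimal sets of variables whose truth makes it true. Its \emph{maxterms} are the minimal sets that meet every minterm.

\begin{lem}[{\cite{Gurvich1977}, see also \cite{Karchmer1993}}]\label{lem:gurvich}
A nonconstant monotone Boolean function has a read-once formula if and only if each minterm and each maxterm share exactly one variable.
\end{lem}

For a read-once formula $F$, let $P_F$ be the convex hull of the indicator vectors of its minterms. A single variable gives a point. An AND gate gives the Cartesian product of two polytopes. An OR gate gives their join, that is, the convex hull of copies placed in skew affine subspaces. Thus $\dim P_F$ is the number of OR gates. We call $P$ \emph{series-parallel} if it is affinely isomorphic to some $P_F$.

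\subsection{Nearest-Neighbor Map}
We call $P$ a \emph{product of simplices} if it is affinely isomorphic to a Cartesian product of one or more simplices. In that case the $s_e$ are the barycentric coordinates of the factors. The set $\cR$ splits into \emph{blocks} $C$, one for each factor, with
\begin{equation}\label{eq:block}
\sum_{e\in C}s_e\equiv1,\qquad\text{and hence}\quad\sum_{e\in C}\ell_e=0.
\end{equation}
A vertex of $P$ is specified by choosing in each block the element $e$ with $s_e=1$. All vertices belong to $\cU$.

Let $\phi(y)$ be the vertex obtained by choosing in each block an element that maximizes $\ell_e(y)$, with ties broken arbitrarily. Equivalently, $\phi(y)$ is a vertex nearest to $\bar u+y$ in the norm $(\sum_e\ell_e(\cdot)^2)^{1/2}$, where $\bar u$ is the mean of the vertices. For a regular simplex or a cube centered at the origin, this is the Euclidean nearest-neighbor map of \cite{Almuzakki2022,Almuzakki2023} onto the vertices. Its regularization is contained in
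\begin{multline}\label{eq:Phi}
\Phi(y):=\big\{u\in P\ \big|\ s_e(u)=0\text{ for all blocks $C$ and}\\
\text{all $e\in C$ with }\ell_e(y)<\textstyle\max_{f\in C}\ell_f(y)\big\}.
\end{multline}
The nearest-neighbor consensus law is
\begin{equation}\label{eq:nn}
u_i=\phi(y_i),\qquad y_i:=\sum_ja_{ij}(x_j-x_i).
\end{equation}

\section{Main Results}\label{sec:main}
We begin with two technical lemmas. The first says that an agent which is extreme among its neighbors may, for all it knows, be the one that determines the minimum time.

\begin{lem}\label{lem:critical}
Suppose that some agent $k\ne i$ is not a neighbor of $i$. Let $\xi$ be a local state of $i$, and let $e$ belong to
\[
A_i(\xi):=\{e\in\cR\,|\,\ell_e(x_j-x_i)<0\ \ \forall j\in\cN_i\}.
\]
Then $\xi$ extends to a state $x$ with $T^*(x)>0$ such that every admissible trajectory from $x$ that is in consensus at time $T^*(x)$ satisfies $s_e(\dot x_i)=0$ a.e.\ on $[0,T^*(x)]$.
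\end{lem}

\begin{proof}
Let $p\in P$ have $e$ as its only outer unit normal, and let $q\in P$ satisfy $s_e(q)=1$. The tangent cone of $P$ at $p$ is $\{\ell_e\ge0\}$, and each $x_i-x_j$, $j\in\cN_i$, lies in its interior. Hence $p+(x_i-x_j)/T\in P$ for all $j\in\cN_i$ when $T$ is large. Place the remaining agents at $x_i+T(p-q)$. Every agent can then reach $x_i+Tp$ at time $T$. On the other hand, $\ell_e(x_i-x_k)$ starts at $T$ and has derivative
\[
s_e(\dot x_i)-s_e(\dot x_k)\ge s_e(\dot x_i)-1\ge-1 .
\]
So $T^*(x)=T$, and consensus at time $T$ forces $s_e(\dot x_i)=0$ a.e.
\end{proof}

An optimal agent must meet all these requirements with a single action. When its neighbors are all at $x_i+y$, this leads to the following condition.
\begin{enumerate}
\item[(H)] For every $y\in\R^m$, the set $\{e\in\cR\,|\,\ell_e(y)<0\}$ is not a cut.
\end{enumerate}
The second lemma shows how restrictive it is.

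\begin{lem}\label{lem:structure}
If (H) holds, then every minimal cut $C$ satisfies \eqref{eq:block}, and $P$ is a series-parallel polytope. If, in addition, the minimal cuts are pairwise disjoint, then $P$ is a product of simplices.
\end{lem}

\begin{proof}
Let $C$ be a minimal cut. By (H), no $y$ makes all $\ell_e(y)$, $e\in C$, negative. Gordan's theorem gives $\sum_{e\in C}\lambda_e\ell_e=0$ with $\lambda\ge0$ and $\lambda\ne0$. The support of $\lambda$ is a cut, so it equals $C$. Scale $\lambda$ so that $\sum_{e\in C}\lambda_es_e\equiv1$. Then $\lambda_es_e\le1$ on $P$. Equality holds at a common zero of the $s_f$, $f\in C\setminus\{e\}$, which exists by minimality. Since $\max_Ps_e=1$, we get $\lambda_e=1$, which is \eqref{eq:block}.

Every $e\in\cR$ lies in a minimal cut. Indeed, by Carath\'eodory's theorem, $-\ell_e$ is a positive combination of linearly independent functionals $\ell_f$. These $f$ form a cut together with $e$. Every proper subset of this cut is linearly independent, so by \eqref{eq:block} it contains no minimal cut.

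Next we show that $P$ is a polytope. Let $V$ be the set of points of $P$ at which every $s_e$ equals $0$ or $1$. It is finite, since $m$ independent $s_e$ determine a point. Let $A\subset\cR$ not be a cut. As every cut contains a finite cut, Zorn's lemma extends $A$ to a maximal set $A'$ that is not a cut. Let $v\in P$ be a common zero for $A'$. If $e\notin A'$, then $A'\cup\{e\}$ contains a minimal cut, which must contain $e$, and \eqref{eq:block} gives $s_e(v)=1$. Thus $v\in V$, and
\begin{equation}\label{eq:zeroinV}
\text{every set that is not a cut has a common zero in $V$.}
\end{equation}
Suppose that $e\ne f$ and $s_e=s_f$ on $V$. By \eqref{eq:zeroinV}, replacing $e$ by $f$ does not change whether a set is a cut. So a minimal cut containing $e$ does not contain $f$, and it remains a minimal cut when $e$ is replaced by $f$. Comparing \eqref{eq:block} for these two cuts gives $s_e\equiv s_f$, a contradiction. Hence $\cR$ is finite and $P$ is a polytope. Each vertex is the only common zero of the $s_e$ that vanish there, so it lies in $V$.

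The affine embedding $s=(s_e)_{e\in\cR}$ therefore maps each vertex $v$ to the indicator vector of $S_v:=\{e\,|\,s_e(v)=1\}$. No $S_v$ contains another, because a vertex is the only point of $P$ on all of its facets. So the $S_v$ are the minterms of a monotone Boolean function. A set is a cut exactly when it meets every $S_v$, so the maxterms are the minimal cuts. By \eqref{eq:block}, each minterm meets each maxterm exactly once. Lemma~\ref{lem:gurvich} gives $s(P)=P_F$ for a read-once formula $F$.

Finally, if the minimal cuts are disjoint, they partition $\cR$, and $s(P)$ lies in the product of the standard simplices given by \eqref{eq:block}. Choose one element from each minimal cut. The remaining elements do not form a cut, and $s$ maps their common zero to the corresponding vertex of the product. So $s(P)$ is the whole product.
\end{proof}

\subsection{Minimum-Time Consensus With Finite Sets of Actions}
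We first show that \eqref{eq:nn} matches the central planner. The result covers every set of $m+1$ actions that satisfies (A1).

\begin{prop}\label{prop:optimal}
Let $P$ be a product of simplices. Let the weights $a_{ij}(t)$ be measurable, with $\cG(t)$ connected for almost every $t$. Then
\begin{equation}\label{eq:formula}
T^*(x)=\max_Cg_C(x),\quad g_C(x):=\sum_{e\in C}\max_i\ell_e(x_i),
\end{equation}
where $C$ ranges over the blocks. Every solution of $\dot x_i\in\Phi(y_i)$, and hence of \eqref{eq:nn}, is in consensus for all $t\ge T^*(x(0))$.
\end{prop}

\begin{proof}
By \eqref{eq:block}, $g_C=\sum_{e\in C}(\max_i\ell_e(x_i)-\ell_e(x_j))$ for every $j$. So $g_C\ge0$, with equality exactly when the agents agree in every $\ell_e$, $e\in C$. Consensus means that all $g_C$ vanish. Along an admissible trajectory, Lemma~\ref{lem:standard}(iii) and $\sum_{e\in C}s_e(0)=1$ give
\begin{equation}\label{eq:gdot}
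\dot g_C=-1+\sum_{e\in C}s_e(\dot x_{i(e)})\quad\text{a.e.},
\end{equation}
where $i(e)$ is \emph{any} agent that maximizes $\ell_e(x_i)$. In particular $\dot g_C\ge-1$, so $T^*\ge\max_Cg_C$.

Now consider a solution at a time when $g_C>0$, and fix $e\in C$. We find a maximizer $i$ of $\ell_e(x_i)$ with $s_e(\dot x_i)=0$.
\begin{itemize}
\item If the $\ell_e(x_i)$ are not all equal, Lemma~\ref{lem:standard}(iv) gives a maximizer with $\ell_e(y_i)<0\le\max_{f\in C}\ell_f(y_i)$.
\item If they are all equal, every agent is a maximizer and has $\ell_e(y_i)=0$. The agents disagree in some $\ell_{e'}$, $e'\in C$, so $\ell_{e'}(y_i)<0$ for some $i$. By \eqref{eq:block}, this agent has $\max_{f\in C}\ell_f(y_i)>0$.
\end{itemize}
In both cases $s_e(\dot x_i)=0$ by \eqref{eq:Phi}. Thus $\dot g_C=-1$ a.e.\ on $\{g_C>0\}$, and $g_C(x(t))=\max\{g_C(x(0))-t,0\}$. Both claims follow.
\end{proof}

Replacing $x_i$ by $x_i-x_i^\star$ gives a minimum-time law for reaching a translate of any prescribed formation $x^\star$.

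The ideal law \eqref{eq:nn} generally slides along its switching surfaces, and the agents may keep moving together after they meet. In practice one samples the law or adds a zero action. The next result shows that this affects the accuracy but not the deadline.

\begin{prop}\label{prop:robust}
Let $P$ be a product of simplices, and let $\cG$ be fixed, connected and undirected with unit weights. Suppose that $\dot x_i\in\Phi(y_i+w_i(t))$ a.e., where $|\ell_e(w_i(t))|\le\eta$ for all $e,i,t$ and some $\eta>0$. Then
\[
\ell_e(y_i(t))\ge-3mN\eta\quad\text{for all $e$, $i$ and $t\ge T^*(x(0))$.}
\]
\end{prop}

\begin{proof}
For $e$ in a block $C$, \eqref{eq:Phi} gives
\begin{equation}\label{eq:noisy}
s_e(\dot x_i)>0\ \Rightarrow\ \ell_e(y_i)\ge\max_{f\in C}\ell_f(y_i)-2\eta\ge-2\eta.
\end{equation}
Suppose that $\ell_{e'}(y_k(T))<-3mN\eta$ for some $e'\in C$, some $k$ and some $T\ge T^*(x(0))$. Whenever $\ell_{e'}(y_k)<-2\eta$, its derivative is $\sum_{j\in\cN_k}s_{e'}(\dot x_j)\ge0$. So $\ell_{e'}(y_k)<-3mN\eta$ on all of $[0,T]$. Since $C$ has at most $m+1$ elements, \eqref{eq:block} yields
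\begin{equation}\label{eq:pinned}
\max_{f\in C}\ell_f(y_k)>3N\eta\quad\text{on }[0,T].
\end{equation}

Let $L$ be the Laplacian of $\cG$. Define $c\in\R^N$ by $c_k=0$ and $(Lc)_j=3\eta$ for $j\ne k$. Then $c\ge0$ by the minimum principle, and $(Lc)_k=-3(N-1)\eta$. Put
\[
\tilde g:=\sum_{e\in C}\max_j\big(\ell_e(x_j)-c_j\big).
\]
An agent $j$ that attains the maximum for $e$ has $\ell_e(y_j)\le-(Lc)_j$. This bound is $-3\eta$ if $j\ne k$ and $3(N-1)\eta$ if $j=k$. In both cases \eqref{eq:noisy} and \eqref{eq:pinned} give $s_e(\dot x_j)=0$. As in \eqref{eq:gdot}, it follows that
\[
\tilde g(T)=\tilde g(0)-T\le g_C(x(0))-T\le0.
\]
But $\sum_{e\in C}(\ell_e(x_k)-c_k)=0$, so at time $T$ agent $k$ attains the maximum for every $e\in C$. Then $\ell_e(y_k(T))\le3(N-1)\eta$ for every $e\in C$, contradicting \eqref{eq:pinned}.
\end{proof}

If the agents sample $y_i$ at time $0$ and then at intervals of at most $\tau$, the hypothesis holds with $\eta$ equal to $\tau$ times the maximum degree.

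Proposition~\ref{prop:robust} also covers the controller of \cite{Almuzakki2023} when the common action set consists of $0$ and the vertices of a regular simplex of radius $\nu$ centered at $0$. Let each agent apply the action nearest to $\kappa y_i$, where $\kappa>0$, and let $\B_\delta$ contain the Voronoi cell of $0$. Since $\Phi(0)=P$, we can take $w_i=-y_i$ when $\|y_i\|\le\delta/\kappa$ and $w_i=0$ otherwise. Here $\|\ell_e\|=m/((m+1)\nu)$ and $P=\{u\,|\,\ell_e(u)\ge-1/(m+1)\ \forall e\}$. Therefore
\[
\|y_i(t)\|\le3m^2N\delta/\kappa\quad\text{for all }t\ge T^*(x(0)).
\]

\subsection{Action Sets That Admit Time-Optimal Laws}
We now show that no other action set, finite or infinite, has the property established in Proposition~\ref{prop:optimal}, whatever static law is used.

\begin{prop}\label{prop:strong}
Let $\cG$ be a fixed connected graph in which no agent has all the others as neighbors. A time-optimal distributed law exists on $\cG$ if and only if $P$ is a product of simplices.
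\end{prop}

\begin{proof}
Sufficiency is Proposition~\ref{prop:optimal}. Given a time-optimal law, we claim that for every agent $i$ and every local state $\xi$,
\begin{equation}\label{eq:forced}
\exists\,u\in\Psi_i(\xi)\ \text{ s.t. }\ s_e(u)=0\quad\forall e\in A_i(\xi).
\end{equation}
First let $\Psi_i$ be continuous at $\xi$. Take $u\in\Psi_i(\xi)$, $e\in A_i(\xi)$ and $\epsilon>0$. The map $\Psi_i\cap\B_\epsilon(u)$ is nonempty, hence regular, near $\xi$. So some solution from the state given by Lemma~\ref{lem:critical} has $\|\dot x_i-u\|\le\epsilon$ on an initial time interval. This solution is optimal, so $s_e(\dot x_i)=0$ a.e.\ near $t=0$. Letting $\epsilon\to0$ gives $s_e(u)=0$.

For general $\xi$, choose continuity points $\xi^n\to\xi$ and $u^n\in\Psi_i(\xi^n)$. A subsequence of $u^n$ converges to some $u\in\Psi_i(\xi)$. Each $e\in A_i(\xi)$ belongs to $A_i(\xi^n)$ for large $n$, which proves \eqref{eq:forced}.

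Placing all neighbors of $i$ at $x_i+y$ in \eqref{eq:forced} gives (H). By Lemma~\ref{lem:structure}, it remains to show that two minimal cuts $C,C'$ with a common element $e$ are equal. Consider the subspace
\[
Z:=\{x\,|\,\ell_f(x_i)=\ell_f(x_j)\ \ \forall f\in C',\ \forall i,j\}.
\]
Since $C'\setminus\{e\}$ contains no cut, Gordan's theorem gives $w$ with $\ell_f(w)<0$ for all $f\in C'\setminus\{e\}$. Let $x\in Z$ and shift the neighbors of $i$ by $\epsilon w$. At the shifted local state, \eqref{eq:forced} provides an action with $s_f=0$ on $C'\setminus\{e\}$, and hence with $s_e=1$. Letting $\epsilon\to0$ shows that $\Psi_i\cap\{s_e=1\}$ is nonempty, and so regular, on $Z$.

By \eqref{eq:block}, a velocity in $P$ with $s_e=1$ has $s_f=0$ for every other $f\in C\cup C'$. If all agents use such velocities, the joint velocity lies in $Z$. Lemma~\ref{lem:standard}(i), applied in $Z$, thus gives a solution from each point of $Z$ along which every $\ell_{e'}(x_i-x_j)$, $e'\in C$, is constant. This solution reaches consensus. Hence each $\ell_{e'}$, $e'\in C$, vanishes on $\bigcap_{f\in C'}\ker\ell_f$. Since $\sum_{f\in C'}s_f\equiv1$, we can write
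\[
s_{e'}=\sum_{f\in C'}\lambda_fs_f .
\]
Evaluating at a point of $P$ where $s_f=1$ gives $\lambda_f\ge0$. Choose $f$ with $\lambda_f>0$. The facet $\{s_{e'}=0\}$ of $P$ lies in the facet $\{s_f=0\}$, so $e'=f\in C'$. Thus $C\subset C'$, and $C=C'$ by minimality.
\end{proof}

The last step used a special sliding solution. One may ask how many more action sets become available if the designer may select the most favorable solution. This too has an exact answer.

\begin{prop}\label{prop:weak}
Let $\cG$ be a fixed connected graph that is not complete. A tame, weakly time-optimal distributed law exists on $\cG$ if and only if $P$ is series-parallel.
\end{prop}

\begin{proof}
\emph{Necessity.} Take an agent $i$ to which Lemma~\ref{lem:critical} applies, and a point $\xi$ at which $\psi_i$ is continuous. For any $\epsilon>0$, every solution that starts with local state $\xi$ has $\|\dot x_i-\psi_i(\xi)\|\le\epsilon$ on an initial interval. Applying this to the optimal solution from the state in Lemma~\ref{lem:critical} gives $s_e(\psi_i(\xi))=0$ for all $e\in A_i(\xi)$. Passing to limits as before gives \eqref{eq:forced} for this agent. Hence (H) holds and Lemma~\ref{lem:structure} applies.

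\emph{Sufficiency.} Let $P$ be affinely isomorphic to $P_F$. A \emph{flow} assigns a real value to each node of $F$ so that an AND node has the same value as each child, and an OR node has the sum of the values of its children. A flow is determined by its leaf values. It is also freely parametrized by its root value and the differences between the two children of each OR node. A \emph{route} is the indicator of a set of nodes obtained by descending from the root, entering both children of an AND node and one child of an OR node. Routes correspond to minterms, so we identify $P_F$ with their convex hull. By counting dimensions, its affine hull consists of all flows with root value $1$.

Let $\sigma$ be an affine isomorphism from $\R^m$ onto this hull with $\sigma(P)=P_F$, and put $q_i(t):=\sigma(x_i(t))+(t-1)\sigma(0)$. The $q_i$ are flows with a common root value, and $\dot q_i=\sigma(\dot x_i)$. The flow $z_i:=\sum_ja_{ij}(q_j-q_i)$ has root value $0$ and depends only on the local state of $i$. Let agent $i$ use the route that enters, at each OR node, the child with the larger value of $z_i$, and the first child in case of a tie. This law is tame and uses only vertices of $P$. The differences at OR nodes can be perturbed independently. So the regularization $\Psi_F(z_i)$ is the convex hull of the routes obtained by breaking ties in all possible ways.

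The maxterms of an AND gate are those of its two subformulas. The maxterms of an OR gate are the unions of one maxterm of each. By induction, every leaf lies in a maxterm, and the values of a flow on any maxterm sum to its root value. For flows $q_1,\dots,q_N$ with common root value $\tau$, put
\[
g_F(q):=\max_{C\text{ maxterm}}\ \sum_{e\in C}\max_iq_{i,e}-\tau .
\]
Then $g_F\ge0$, with equality exactly at consensus. Along admissible trajectories each $q_{i,e}$ is nondecreasing and $\dot\tau=1$, so $T^*\ge g_F$. It suffices to show that, from any flows with a common root value, some solution of $\dot q_i\in\Psi_F(z_i)$ is in consensus for all $t\ge g_F(q(0))$.

We use induction on $F$. A single leaf is trivial. If the root is an AND gate with subformulas $F_1,F_2$, the dynamics decouple and $g_F=\max\{g_{F_1},g_{F_2}\}$, so the claim follows.

If the root is an OR gate, follow any solution until the first time $t_1$ at which all agents have the same value at the root of $F_1$. A selected route visits only nodes where $z_i\ge0$. If $z_i$ is nonzero at the root of $F_1$, it visits only leaves where $z_i>0$. Fix a leaf $e$ and a time before $t_1$.
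\begin{itemize}
\item If the $q_{i,e}$ are not all equal, some maximizer has $z_{i,e}<0$.
\item If they are all equal, then $z_{i,e}=0$ for all $i$, while some $z_i$ is nonzero at the root of $F_1$ by Lemma~\ref{lem:standard}(iv).
\end{itemize}
In both cases some maximizer has $\dot q_{i,e}=0$. So every $\max_iq_{i,e}$ is constant and $g_F$ decreases at unit rate. In particular, $t_1\le g_F(q(0))$. At time $t_1$ we have $g_F=g_{F_1}+g_{F_2}$, and the choice at the root is tied for every agent. Let all agents enter $F_1$ and follow the inductive solution for $F_1$ for a time $g_{F_1}$. Then let them all enter $F_2$ and follow the inductive solution for $F_2$. The tie at the root persists throughout, so this is a solution with the required property.
\end{proof}

In the plane, Propositions~\ref{prop:strong} and~\ref{prop:weak} give the same list: triangles and parallelograms. In $\R^3$, the first gives tetrahedra, triangular prisms and parallelepipeds, and the second adds only pyramids over a parallelogram. Some restriction on the graph is needed, since on a complete graph every agent knows the whole state.

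\subsection{Price of Locality Under a Speed Limit}
For other action sets, a bounded loss can still be guaranteed. Choose a simplex of maximal volume with vertices in $\cU$. By maximality, its barycentric coordinates are at least $-1$ on $\cU$, so $P$ lies in a translate of this simplex dilated by $m+2$. By Proposition~\ref{prop:optimal}, these $m+1$ actions give consensus by time $(m+2)T^*$. We now find the best possible factor when $\cU$ is a Euclidean ball or, more generally, a ball of the $p$-norm with $p\ge2$.

A \emph{protocol} is a family of permutation-invariant maps $\psi_d:(\R^m)^d\to\cU$, $d\ge1$. An agent with $d$ neighbors applies $\psi_d$ to their relative positions $(x_j-x_i)_{j\in\cN_i}$. No continuity or homogeneity is assumed. A \emph{run} is a solution for any $N$ and any piecewise constant sequence of connected undirected graphs. The protocol has \emph{ratio} $\rho$ if every run is in consensus at some time $t\le\rho\,T^*(x(0))$.

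\begin{prop}\label{prop:price}
Let $\cU$ be the unit ball of the $p$-norm in $\R^m$, $2\le p\le\infty$. The smallest ratio of any protocol is $m^{1/p}$, which is $\sqrt m$ for the Euclidean ball. It is attained by \eqref{eq:nn} with unit weights and the actions $m^{-1/p}\{-1,1\}^m$.
\end{prop}

\begin{proof}
These actions lie in $\cU$, and $\cU\subset[-1,1]^m$. So Proposition~\ref{prop:optimal} gives the ratio $m^{1/p}$.

For the lower bound, consider any family $(\Psi_d)$ of permutation-invariant regular maps on $(\R^m)^d$ with values in $\B_b$. Say that it has \emph{rate} $\alpha>0$ if every run that starts with all agents in a ball of radius $R$ is in consensus at some time $t\le R/\alpha$. We prove by induction on $m$ that this implies
\begin{equation}\label{eq:speed}
b^2\ge m\alpha^2 .
\end{equation}
This is enough: since $\B_1\subset\cU\subset\B_b$ for $b=m^{1/2-1/p}$, a protocol with ratio $\rho$ has rate $1/\rho$, and \eqref{eq:speed} gives $\rho\ge m^{1/p}$.

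Call $(\xi,u)$ a \emph{test pair} if $\xi=(\xi_1,\dots,\xi_d)$ is a continuity point of some $\Psi_d$ and $u\in\Psi_d(\xi)$. For a unit vector $n$, let
\[
\theta(n):=\inf\{\ip nu\,|\,(\xi,u)\text{ a test pair},\ \ip n{\xi_j}>0\ \forall j\}.
\]
By Lemma~\ref{lem:standard}(ii), $\theta(n)\in[-b,b]$.

\emph{Step 1: $\sup_n\theta(n)\ge\alpha$.} Otherwise choose $0<\alpha_1<\alpha_2<\alpha$ with $\theta<\alpha_1$ everywhere. By compactness of the sphere, there are $\gamma>0$ and a finite list of test pairs such that, for every unit $n$, some listed pair satisfies
\begin{equation}\label{eq:list}
\ip nu\le\alpha_1,\qquad\ip n{\xi_j}\ge\gamma\quad\forall j.
\end{equation}
Let $\Lambda\ge\gamma$ bound all the listed $\|\xi_j\|$. Put $r_0:=2\Lambda^2/\gamma$ and $\epsilon:=(\alpha-\alpha_2)/2$, and take $T$ so large that
\begin{equation}\label{eq:largeT}
r_0+(\alpha_2+\epsilon)T<\alpha T.
\end{equation}
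Choose $h=T/M$, with $M$ an integer, so small that $2bh<\gamma$, that $b^2h\le2r_0(\alpha_2-\alpha_1)$, and that each listed pair satisfies
\begin{equation}\label{eq:lsc}
\max_j\|\xi_j'-\xi_j\|\le2bh\ \Rightarrow\ \Psi_d(\xi')\cap\B_\epsilon(u)\ne\emptyset.
\end{equation}

To a point $q\in\R^m$, assign a listed pair satisfying \eqref{eq:list} for $n=-q/\|q\|$, with any $n$ if $q=0$. If $\|q\|\le r$ and $r\ge r_0$, then
\begin{align*}
\|q-hu\|^2&\le r^2+2hr\alpha_1+h^2b^2\le(r+\alpha_2h)^2,\\
\|q+\xi_j\|^2&\le\|q\|^2-2\gamma\|q\|+\Lambda^2\le(r-\gamma/2)^2 .
\end{align*}
The last inequality holds for $\|q\|=0$ and $\|q\|=r$, and hence in between by convexity. Consequently,
\begin{equation}\label{eq:backward}
q-hu\ \text{ and all }\ q-hu+\xi_j\ \text{ lie in }\B_{r+\alpha_2h}.
\end{equation}

We build a network backward in time. Put $t_l:=lh$. Let $\cA_M$ consist of a single agent $o$ with nominal position $q_o^M=0$. Suppose that $\cA_l$ and the nominal positions $q_i^l$ are given. For each $i\in\cA_l$, take the pair $(\xi,u)$ assigned to $q_i^l$ and set $q_i^{l-1}:=q_i^l-hu$. Create $d$ new agents, the \emph{step-$l$ helpers} of $i$, with nominal positions $q_i^{l-1}+\xi_j$. Let $\cA_{l-1}$ consist of $\cA_l$ and all these helpers. By \eqref{eq:backward},
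\[
\|q_i^l\|\le r_0+\alpha_2(T-t_l)\quad\text{for }i\in\cA_l.
\]
The network consists of the finite set $\cA_0$. On $[t_{l-1},t_l)$, join each $i\in\cA_l$ to its step-$l$ helpers, and join the agents of $\cA_0\setminus\cA_l$ in a path. This graph is connected and undirected. We keep the last graph after time $T$.

The helpers also follow the protocol, so we need a fixed-point argument to obtain a run. Let $\Omega$ be the set of measurable velocity profiles $\omega=(\omega_i)_{i\in\cA_0}$ on $[0,T]$ with $\|\omega_i\|\le b$. It is convex, and it is compact and metrizable in the weak topology of $L^2$. Each $\omega\in\Omega$ determines a unique trajectory $x^\omega$ through $\dot x=\omega$, $x_o(T)=0$, and the conditions that the step-$l$ helpers of $i$ are at $x_i(t_{l-1})+\xi_j$ at time $t_{l-1}$. Indeed, every agent other than $o$ has exactly one condition, which refers to an agent created before it. Weak convergence of $\omega$ implies uniform convergence of $x^\omega$.

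Let $\Gamma(\omega)$ be the set of $\omega'\in\Omega$ such that, almost everywhere,
\begin{itemize}
\item each $\omega_i'(t)$ lies in the value of the protocol for agent $i$ at the state $x^\omega(t)$; and
\item $\omega_i'(t)\in\B_\epsilon(u)$ if $i\in\cA_l$ and $t\in[t_{l-1},t_l)$, where $(\xi,u)$ is the pair assigned to $q_i^l$.
\end{itemize}
For every $\omega$, the relative positions seen by $i\in\cA_l$ stay within $2bh$ of the $\xi_j$ on $[t_{l-1},t_l)$. By \eqref{eq:lsc} and measurable selection, $\Gamma(\omega)$ is nonempty. It is convex, and $\Gamma$ has a weakly closed graph by upper semicontinuity and Mazur's lemma (the convergence theorem of \cite{Aubin1984}). The Kakutani--Fan--Glicksberg theorem \cite{Glicksberg1952} gives $\omega\in\Gamma(\omega)$, and $x:=x^\omega$ extends to a run.

Backward induction gives $\|x_i(t_l)-q_i^l\|\le\epsilon(T-t_l)$ for $i\in\cA_l$. By \eqref{eq:largeT}, the run starts in a ball of radius less than $\alpha T$. Yet at every time in $[0,T]$, agent $o$ is at distance at least $\gamma-2bh>0$ from one of its helpers. This contradicts the rate $\alpha$.

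\emph{Step 2: extracting a simplex.} Fix $0<\alpha'<\alpha$. For any $c\in\R^m$, the family $(\Psi_d-c)$ has the same relative motions, and hence rate $\alpha$. By Step 1, $\theta(n)-\ip nc>\alpha'$ for some $n$. So the closed half-spaces $\{c\,|\,\ip nc\ge\theta(n)-\alpha'\}$ have empty intersection. Those for the $2m$ signed coordinate directions have compact intersection, so some finite subfamily already has empty intersection. Farkas' lemma gives unit vectors $n_l$ and weights $\mu_l\ge0$ with
\[
\sum_l\mu_l=1,\quad\sum_l\mu_ln_l=0,\quad\bar\theta:=\sum_l\mu_l\theta(n_l)>\alpha'.
\]
We may take $\mu$ to be a vertex of the polytope of nonnegative weights satisfying the two equations. Its support $n_0,\dots,n_k$ is then affinely independent and spans a subspace $S$ of dimension $k\ge1$. Any $k$ of these vectors form a basis of $S$.

Define $z_j\in S$ by $\ip{n_l}{z_j}=\theta(n_l)$ for all $l\ne j$. Then $\mu_j\ip{n_j}{z_j}=\mu_j\theta(n_j)-\bar\theta$, and summing over $j$ gives $\sum_j\mu_j\ip{n_j}{z_j}=-k\bar\theta$. Hence one of these points, say $z$, satisfies
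\begin{equation}\label{eq:z}
\|z\|\ge k\alpha',\qquad\ip{n_l}z\le\theta(n_l)\quad\forall l.
\end{equation}

\emph{Step 3: reducing the dimension.} Let $\xi\in(S^\perp)^d$ and $j\in\{0,\dots,k\}$. The vectors $n_l$, $l\ne j$, are independent. So $\xi$ is a limit of continuity points of $\Psi_d$ all of whose entries have positive inner product with each of them. By upper semicontinuity, there is $u^j\in\Psi_d(\xi)$ with $\ip{n_l}{u^j}\ge\theta(n_l)$ for all $l\ne j$.

Every $w\in S$ is a nonnegative combination of the $n_l$ that omits some index $j$, as is seen by adding a suitable multiple of $\sum_l\mu_ln_l=0$. For this $j$, \eqref{eq:z} gives $\ip w{u^j}\ge\ip wz$. By separation, $z$ lies in the orthogonal projection of $\Psi_d(\xi)$ onto $S$. Therefore
\[
\Psi_d'(\xi):=(\Psi_d(\xi)-z)\cap S^\perp
\]
is a regular family on $S^\perp$, and its elements have squared norm at most $b^2-\|z\|^2$. Adding the common drift $tz$ turns its runs into runs of $(\Psi_d)$, so it has rate $\alpha$. It follows that $b^2-\|z\|^2\ge(m-k)\alpha^2$, by induction if $k<m$ and by nonemptiness if $k=m$. Thus
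\[
b^2\ge k^2\alpha'^2+(m-k)\alpha^2\ge m\alpha'^2 .
\]
Letting $\alpha'\to\alpha$ proves \eqref{eq:speed}.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
We illustrate the results with two planar examples, both computed in closed form.

First, take three agents on the path $1$--$2$--$3$ with unit weights and three affinely independent actions. In the coordinates $(\ell_e)_{e\in\cR}$, let the agents start at $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$. Formula \eqref{eq:formula} gives $T^*=3$. Table~\ref{tab:path} lists a solution of \eqref{eq:nn}. The agents turn and slide, but agent $i$ never uses the $i$-th action, in whose coordinate it leads. They meet exactly at $t=3$.

\begin{table}[h]
\centering
\caption{Barycentric coordinates of the velocities}\label{tab:path}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|ccc}
time & agent 1 & agent 2 & agent 3\\\hline
$[0,\frac65)$ & $(0,1,0)$ & $(0,0,1)$ & $(\frac12,\frac12,0)$\\
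$[\frac65,\frac53)$ & $(0,1,0)$ & $(\frac57,0,\frac27)$ & $(\frac67,\frac17,0)$\\
$[\frac53,3)$ & $(0,\frac14,\frac34)$ & $(\frac12,0,\frac12)$ & $(\frac34,\frac14,0)$
\end{tabular}
\end{table}

Second, place $N$ agents evenly on the unit circle, let each see only the next, and limit the speed to $1$. The central planner needs time $1$. In classical cyclic pursuit each agent heads straight for its neighbor at full speed, and the radius decreases at rate $\sin(\pi/N)$. The meeting time is about $38.2$ for $N=120$ and $382$ for $N=1200$. By \eqref{eq:formula}, nearest-neighbor control with three equally spaced unit actions needs time at most $2$ for every $N$. With four it needs at most $\sqrt2$, which is the optimal worst-case ratio of Proposition~\ref{prop:price}.

\section{Conclusion}\label{sec:conclusion}
For single integrators with a common action set, we have shown that nearest-neighbor control with a minimal set of actions is as fast as any centralized controller with those actions. On connected graphs in which no agent sees all the others, products of simplices are the only hulls for which a static distributed law can guarantee this. Series-parallel polytopes play the same role for tame, weakly time-optimal laws. Under a Euclidean speed limit and connected switching, the best ratio of an anonymous static protocol is $\sqrt m$, so infinitely many actions give no worst-case advantage over binary quantization. Agent-dependent action sets, unaligned frames and distance-based formations are not covered by these results.

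\end{document}
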